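# A short proof of semilocal convergence for a family of improved super-Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the semilocal convergence theorem of Wang, Shi and Kou (Numer Algor 65:339–354, 2014) for a family of improved super-Halley methods in Banach spaces. As in their work, the operator has bounded second and third Fréchet derivatives, the third satisfies a general continuity condition, and the starting point satisfies explicit smallness and domain conditions. The convergence criterion, the existence and uniqueness balls and the a priori error estimate are unchanged. After a rescaling, one step of the method is estimated by two one-line operator identities. A single induction then produces nested balls whose radii are the error bounds. The same argument gives R-order at least $5+q$ when the third derivative is Hölder continuous with exponent $q$.

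**Keywords** Semilocal convergence · Nonlinear equations in Banach spaces · Super-Halley method · Nested balls · R-order of convergence

**Mathematics Subject Classifications (2020)** 65J15 · 47J25

## 1 Introduction

Many problems of applied analysis, nonlinear integral equations among them, can be written as

$$F(x)=0, \tag{1.1}$$

where $F$ maps a non-empty open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. A semilocal theorem deduces the existence of a solution, and the convergence of an iteration to it, from data at the starting point and bounds on the derivatives of $F$.

Candela and Marquina [2] proved such a theorem for Halley's method by means of recurrence relations, and Gutiérrez and Hernández [5] did so for the super-Halley method. Wang, Kou and Gu [8] treated a class of modified super-Halley methods when $F'''$ is Hölder continuous. Wang, Shi and Kou [9] added a second substep to that class and obtained the family

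$$\begin{cases} z_n=x_n-\left[I+\frac12K_n+\frac12K_n^2+K_n^\theta\Phi(K_n)\right]\Gamma_nF(x_n),\\[2pt] x_{n+1}=z_n-\left[I-A_n+\delta A_n^2\right]\Gamma_nF(z_n),\end{cases} \tag{1.2}$$

where $\theta\geqslant3$, $\delta\in[-1,1]$, $\Gamma_n=F'(x_n)^{-1}$ and

$$v_n=x_n-\tfrac13\Gamma_nF(x_n),\qquad K_n=\Gamma_nF''(v_n)\Gamma_nF(x_n),\qquad A_n=\Gamma_nF''(v_n)(z_n-x_n).$$

Here $\|\Phi(K)\|\leqslant\chi(\|K\|)$ for a non-negative, non-decreasing function $\chi$. As in [9], the power is understood to satisfy $\|K^\theta\|\leqslant\|K\|^\theta$, which is automatic for integer $\theta$.

The main result of [9] is a semilocal theorem for (1.2) in which $F'''$ satisfies the general continuity condition of Ezquerro and Hernández [4]. Its proof starts from exact integral representations of $F(z_n)$ and $F(x_{n+1})$, with seven and six terms respectively, the first of them quoted from [8]. It continues with six coupled scalar sequences, an induction for their monotonicity, a seven-part induction for the iterates, and a further induction for the rate of decay. Argyros and George [1] later studied multi-point super-Halley methods under weaker smoothness hypotheses, but their analysis is local and so presupposes a solution. We know of no other proof of the theorem of [9].

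In this paper we prove that theorem under the same hypotheses and with the same constants. There are two simplifications.

First, we rescale each step and compare the first derivative with its linear model built from the one operator $F''(v_n)$. The two integral representations are then replaced by the identities

$$(I-K)(K+K^2)=K-K^3, \tag{1.3}$$

$$I-(I+D)(I-A+\delta A^2)=(A-D)+DA-\delta(I+D)A^2, \tag{1.4}$$

which hold for all bounded linear operators $K,A,D$ on $X$.

Second, the coupled sequences are not needed. We write down the final error bounds $r_n$ at the outset and show, in one induction, that the balls $\overline{B(x_n,r_n)}$ are nested. This gives at once that the iterates are defined, stay in the prescribed ball, converge and satisfy the error estimate.

Several ingredients come from earlier work. Premultiplying by $F'(x)^{-1}$ is the affine invariant viewpoint of Deuflhard and Heindl [3]. Enclosing the iterates in nested balls whose radii majorize the remaining steps is in the spirit of Potra and Pták [6] and Proinov [7]. The cancellation at the node $\frac13$, in (2.7) below, is the one used in [8, 9], and (1.4) is the algebra underlying Lemma 1 of [9]. The scaling inequality of our Lemma 1 and the standard uniqueness argument also appear in [9]. All that we use of these is proved here. The only outside facts needed are Taylor's formula, the Banach lemma and the completeness of $X$.

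Section 2 estimates one step and Section 3 contains the induction. The convergence theorem and the R-order are in Section 4, and Section 5 gives an example.

## 2 Some preliminary results

Let $F$ be three times Fréchet differentiable in $\Omega$ and let $x_0\in\Omega$. The hypotheses of [9] are as follows.

- (C1) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\leqslant\beta$.
- (C2) $\|\Gamma_0F(x_0)\|\leqslant\eta$.
- (C3) $\|F''(x)\|\leqslant M$ in $\Omega$, with $M>0$.
- (C4) $\|F'''(x)\|\leqslant N$ in $\Omega$.
- (C5) $\|F'''(x)-F'''(y)\|\leqslant\omega(\|x-y\|)$ in $\Omega$, with $\omega\geqslant0$ continuous and non-decreasing.
- (C6) $\omega(t\mu)\leqslant\nu(t)\omega(\mu)$ for $t\in[0,1]$ and $\mu>0$, with $\nu:[0,1]\to[0,1]$ continuous.

In Sections 2 and 3 we take $\eta>0$. We write $B(x,r)$ and $\overline{B(x,r)}$ for the open and closed balls. If $\omega(0)>0$, then $F'''$ may be discontinuous. Taylor's formula with integral remainder still applies, because a function of one real variable with an everywhere defined, bounded derivative is an indefinite Bochner integral of that derivative.

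The statement of the theorem involves three functions $p,h,\varphi$. Put

$$\tau=t^\theta\chi(t),\qquad g=1+\tfrac12t+\tfrac12t^2+\tau,\qquad k=1+tg+|\delta|(tg)^2,$$

$$J=\tfrac16\int_0^1\nu(\sigma/3)\,d\sigma+\tfrac12\int_0^1\nu(\sigma)(1-\sigma)^2\,d\sigma,$$

$$\psi=\tfrac12t^3+(1+t)\tau+Jv+\tfrac12u(g-1)+\tfrac12t(g-1)^2+\tfrac16tu,$$

$$m=ug\left(\tfrac12g+\tfrac13\right)+(tg)^2+|\delta|(1+tg)(tg)^2,$$

and define

$$p(t)=g+k\left(g-1+\tfrac12tg^2\right),\qquad h(t)=\frac1{1-tp(t)},\qquad \varphi(t,u,v)=m\psi+\tfrac12tk^2\psi^2. \tag{2.1}$$

These are the functions (2.7)–(2.9) of [9] with their terms regrouped.

**Lemma 1** *For non-negative arguments, $p$ and $\varphi$ are non-decreasing in each variable, and*

$$\varphi(\varepsilon t,\varepsilon^2u,\varepsilon^2v)\leqslant\varepsilon^4\varphi(t,u,v),\qquad 0<\varepsilon\leqslant1. \tag{2.2}$$

*Proof* Both functions are polynomials in $t,u,v,\tau$ with non-negative coefficients, and $\tau(\varepsilon t)\leqslant\varepsilon^3\tau(t)$. This gives the monotonicity. Assign to $t,u,v,\tau$ the weights $1,2,2,3$. The substitution in (2.2) multiplies a monomial of weight $j$ by at most $\varepsilon^j$. All monomials of $m$ and $\psi$ have weight at least $2$, so those of $\varphi$ have weight at least $4$. □

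The next lemma estimates one step of the method.

**Lemma 2** *Assume* (C1)–(C6). *Let $a=M\beta\eta$, $b=N\beta\eta^2$, $c=\beta\eta^2\omega(\eta)$, and suppose that $\overline{B(x_0,p(a)\eta)}\subseteq\Omega$. Then* (1.2) *defines $x_1$, and*

$$\|x_1-x_0\|\leqslant p(a)\eta,\qquad \|\Gamma_0F(x_1)\|\leqslant\varphi(a,b,c)\eta. \tag{2.3}$$

*Proof* All scalar functions are evaluated at $(t,u,v)=(a,b,c)$. The symbol $\langle r\rangle$ denotes a vector or operator of norm at most $r$.

*Rescaling.* Let $G(y)=\eta^{-1}\Gamma_0F(x_0+\eta y)$ and $e=-G(0)$. The domain of $G$ contains the ball $\|y\|\leqslant p$, and $p\geqslant g\geqslant1$. The hypotheses give

$$\|e\|\leqslant1,\quad G'(0)=I,\quad \|G''\|\leqslant a,\quad \|G'''\|\leqslant b,\quad \|G'''(\sigma e)-G'''(0)\|\leqslant c\,\nu(\sigma)\quad(0\leqslant\sigma\leqslant1).$$

Put $H=G''(e/3)$ and $K=-He$, so that $K=K_0$ and $\|K\|\leqslant a$. The step (1.2) becomes $z_0=x_0+\eta\zeta$, $x_1=x_0+\eta\xi$, where

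$$\zeta=e+w,\qquad w=\tfrac12(K+K^2)e+\langle\tau\rangle,$$

$$\xi=\zeta-PG(\zeta),\qquad P=I-A+\delta A^2,\qquad A=H\zeta.$$

Hence $\|w\|\leqslant g-1$, $\|\zeta\|\leqslant g$, $\|A\|\leqslant ag$ and $\|P\|\leqslant k$. In particular $G(\zeta)$, and with it $\xi$, is defined.

Taylor's formula and the equality $G'(y)=I+\int_0^1G''(\sigma y)y\,d\sigma$ give

$$G(y+\Delta)=G(y)+G'(y)\Delta+\left\langle\tfrac12a\|\Delta\|^2\right\rangle, \tag{2.4}$$

$$G'(y)=I+\langle a\|y\|\rangle, \tag{2.5}$$

$$G'(y)=I+Hy+\Big\langle b\|y\|\int_0^1\|\sigma y-\tfrac13e\|\,d\sigma\Big\rangle. \tag{2.6}$$

By (2.4) at $y=0$, we have $G(\zeta)=w+\langle\frac12ag^2\rangle$. Therefore $\|\xi\|\leqslant g+k(g-1+\frac12ag^2)=p$, which is the first inequality in (2.3).

*First substep.* Since $G(0)+G'(0)e=0$, expansion at $0$ gives

$$G(e)=\tfrac12G''(0)e^2+\tfrac12\int_0^1(1-\sigma)^2G'''(\sigma e)e^3\,d\sigma,$$

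$$\tfrac12He^2=\tfrac12G''(0)e^2+\tfrac16\int_0^1G'''(\sigma e/3)e^3\,d\sigma.$$

The factors $\frac12(1-\sigma)^2$ and $\frac16$ have the same integral over $[0,1]$. When we subtract the two lines, we may therefore replace $G'''$ by $G'''-G'''(0)$ in both integrals. This yields

$$G(e)=-\tfrac12Ke+\langle Jc\rangle. \tag{2.7}$$

Also $G'(e)=I-K+\langle\frac12b\rangle$ by (2.6), because $\int_0^1|\sigma-\frac13|\,d\sigma=\frac5{18}<\frac12$. So (2.4) at $y=e$ reads

$$G(\zeta)=(I-K)w-\tfrac12Ke+\left\langle Jc+\tfrac12b(g-1)+\tfrac12a(g-1)^2\right\rangle.$$

By (1.3), $(I-K)w-\frac12Ke=-\frac12K^3e+\langle(1+a)\tau\rangle$. Hence $\|G(\zeta)\|\leqslant\psi$.

*Second substep.* Let $D=G'(\zeta)-I$. By (2.5) and (2.6),

$$\|D\|\leqslant ag,\qquad \|A-D\|\leqslant bg\left(\tfrac12g+\tfrac13\right).$$

Thus (1.4) gives $\|I-G'(\zeta)P\|\leqslant m$. Now (2.4) at $y=\zeta$ shows that

$$\|G(\xi)\|\leqslant\|(I-G'(\zeta)P)G(\zeta)\|+\tfrac12a\|PG(\zeta)\|^2\leqslant m\psi+\tfrac12ak^2\psi^2=\varphi.$$

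This is the second inequality in (2.3). □

## 3 Recurrence relations in closed form

Following [9], set

$$a_0=M\beta\eta,\qquad b_0=N\beta\eta^2,\qquad c_0=\beta\eta^2\omega(\eta),\qquad d_0=h(a_0)\varphi(a_0,b_0,c_0),$$

$$\lambda=\frac1{h(a_0)}=1-a_0p(a_0),\qquad \gamma=h(a_0)d_0,\qquad R=\frac{p(a_0)}{1-d_0}, \tag{3.1}$$

and assume that

$$a_0p(a_0)<1,\qquad \gamma<1,\qquad \overline{B(x_0,R\eta)}\subseteq\Omega. \tag{3.2}$$

Then $\lambda,\gamma\in(0,1)$ and $d_0=\lambda\gamma$. For $n\geqslant0$ define

$$\varepsilon_n=\gamma^{(5^n-1)/4},\qquad \eta_n=\eta\lambda^n\varepsilon_n,\qquad r_n=\frac{p(a_0)\eta_n}{1-\lambda\gamma^{5^n}}.$$

We have $r_0=R\eta$, $r_n\to0$ and $\eta_{n+1}/\eta_n=\lambda\gamma^{5^n}=d_0\varepsilon_n^4$. Consequently

$$r_n-p(a_0)\eta_n=\frac{p(a_0)\eta_{n+1}}{1-\lambda\gamma^{5^n}}\geqslant r_{n+1}. \tag{3.3}$$

**Lemma 3** *Assume* (C1)–(C6) *and* (3.2). *Then, for every $n\geqslant0$, the iterate $x_n$ and the inverse $\Gamma_n$ exist, and*

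$$\|\Gamma_n\|\leqslant\beta\lambda^{-n},\qquad \|\Gamma_nF(x_n)\|\leqslant\eta_n,\qquad \overline{B(x_n,r_n)}\subseteq\dots\subseteq\overline{B(x_0,r_0)}\subseteq\Omega.$$

*Proof* For $n=0$ these are the hypotheses. Suppose that they hold for $n$. We apply Lemma 2 with $(x_n,\beta\lambda^{-n},\eta_n)$ in place of $(x_0,\beta,\eta)$. Since $\lambda<1$ and $\eta_n\leqslant\eta$, its parameters satisfy

$$a=\varepsilon_na_0,\qquad b\leqslant\varepsilon_n^2b_0,\qquad c\leqslant\varepsilon_n^2c_0.$$

Its domain condition holds because $p(a)\eta_n\leqslant p(a_0)\eta_n\leqslant r_n$. Lemmas 1 and 2 therefore give

$$\|x_{n+1}-x_n\|\leqslant p(a_0)\eta_n,\qquad \|\Gamma_nF(x_{n+1})\|\leqslant\varepsilon_n^4\varphi(a_0,b_0,c_0)\eta_n=\lambda\eta_{n+1}.$$

The first inequality and (3.3) show that $\overline{B(x_{n+1},r_{n+1})}\subseteq\overline{B(x_n,r_n)}$. Next, the operator $T=\Gamma_nF'(x_{n+1})$ satisfies

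$$\|I-T\|\leqslant M\|\Gamma_n\|\,\|x_{n+1}-x_n\|\leqslant a_0p(a_0)=1-\lambda.$$

By the Banach lemma, $T$ is invertible and $\|T^{-1}\|\leqslant1/\lambda$. Hence $\Gamma_{n+1}=T^{-1}\Gamma_n$ exists, and both norm bounds hold for $n+1$. □

## 4 Semilocal convergence

### 4.1 Convergence theorem

We can now prove Theorem 1 of [9]. There the first condition in (3.2) is written $a_0<s$, with $s$ the least positive root of $tp(t)=1$. That condition implies $a_0p(a_0)<1$, since $tp(t)$ is strictly increasing.

**Theorem 1** *Let $X,Y$ be Banach spaces, let $\Omega\subseteq X$ be open and convex, and let $F:\Omega\to Y$ be three times Fréchet differentiable. Suppose that $x_0\in\Omega$ and that* (C1)–(C6) *and* (3.2) *hold, with the constants* (3.1). *Then the iterates* (1.2) *are well defined, lie in $\overline{B(x_0,R\eta)}$, and converge to a solution $x^*\in\overline{B(x_0,R\eta)}$ of* (1.1). *The point $x^*$ belongs to $B\big(x_0,\frac2{M\beta}-R\eta\big)\cap\Omega$ and is the only solution in that set. Moreover,*

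$$\|x_n-x^*\|\leqslant p(a_0)\,\eta\,\lambda^n\gamma^{\frac{5^n-1}4}\frac1{1-\lambda\gamma^{5^n}},\qquad n\geqslant0. \tag{4.1}$$

*Proof* If $\eta=0$, then $F(x_0)=0$ and the iteration is stationary, so only uniqueness needs proof. If $\eta>0$, the closed balls of Lemma 3 are nested and their radii tend to zero. Their centres $x_n$ therefore converge to a point $x^*$ lying in all of them. Thus $x_n,x^*\in\overline{B(x_0,R\eta)}$ and $\|x_n-x^*\|\leqslant r_n$, which is (4.1). Since $F$ and $F'$ are continuous at $x^*$, the bound $\|F(x_n)\|\leqslant\|F'(x_n)\|\eta_n$ gives $F(x^*)=0$.

For uniqueness, note that $M\beta R\eta=a_0R=(1-\lambda)/(1-\lambda\gamma)<1$. Hence $R\eta<\frac2{M\beta}-R\eta$, and $x^*$ lies in the stated set. If $y$ is any solution in that set, then

$$y-x^*=\int_0^1\Gamma_0\left[F'(x_0)-F'(x^*+\sigma(y-x^*))\right](y-x^*)\,d\sigma,$$

and so

$$\|y-x^*\|\leqslant\tfrac12M\beta\left(\|x^*-x_0\|+\|y-x_0\|\right)\|y-x^*\|.$$

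The coefficient of $\|y-x^*\|$ on the right is less than $1$. Hence $y=x^*$. □

**Remark** The proof of Lemma 2 makes no use of the term $\frac16tu$ in $\psi$, which we kept only to match [9]. Theorem 1 remains true when this term is deleted. For $N>0$ and $\eta>0$ the deletion decreases $d_0$, $\gamma$ and $R$.

### 4.2 *R*-order of convergence

The order obtained in [9] under Hölder conditions follows from the same induction.

**Corollary 1** *Let the hypotheses of Theorem 1 hold with $\nu(t)=t^q$, where $q\in[0,1]$. Then*

$$\|x_n-x^*\|\leqslant p(a_0)\,\eta\,\lambda^n\gamma^{\frac{(5+q)^n-1}{4+q}}\frac1{1-\lambda\gamma^{(5+q)^n}},\qquad n\geqslant0, \tag{4.2}$$

*so the R-order of convergence is at least $5+q$.*

*Proof* We may assume $\eta>0$. In the proof of Lemma 1, give $v$ the weight $2+q$. Every monomial of $\psi$ other than $Jv$ has weight at least $3$, so

$$\varphi(\varepsilon t,\varepsilon^2u,\varepsilon^{2+q}v)\leqslant\varepsilon^{4+q}\varphi(t,u,v).$$

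In the exponents of Section 3, replace $5$ and $4$ by $5+q$ and $4+q$. Then $\eta_{n+1}/\eta_n=\lambda\gamma^{(5+q)^n}=d_0\varepsilon_n^{4+q}$, and (3.3) still holds. By (C6), $\omega(\eta_n)\leqslant\varepsilon_n^q\omega(\eta)$, so $c\leqslant\varepsilon_n^{2+q}c_0$ in the proof of Lemma 3. The rest of that proof is unchanged, and the radii of the nested balls are now the right-hand sides of (4.2). □

The corollary covers the Hölder case $\omega(\mu)=L\mu^q$. It also covers finite sums $\omega(\mu)=\sum_iL_i\mu^{q_i}$ with $L_i\geqslant0$ and $q_i\in[0,1]$, on taking $q=\min_iq_i$.

## 5 Numerical results

To show the size of the nested balls, we take the mixed Hammerstein equation used in [4, 9],

$$x(s)=1+\frac13\int_0^1\left(\min\{s,t\}-st\right)\left(x(t)^{10/3}+x(t)^4\right)dt,\qquad s\in[0,1],$$

in $C[0,1]$ with the maximum norm. Let $x_0\equiv1$, $\Omega=B(x_0,\frac12)$, $\Phi=0$ and $\delta=1$. On this domain (C1)–(C6) hold with the data computed in [9]:

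$$\beta=1.44,\quad \eta=0.12,\quad M=1.68145\ldots,\quad N=1.99462\ldots,\quad \omega(\mu)=\tfrac{35}{81}\mu^{1/3}+\mu,\quad \nu(t)=t^{1/3}.$$

They give $a_0p(a_0)\approx0.512$, $\gamma\approx0.0342$ and $R\eta\approx0.215$, so (3.2) is satisfied. The first radii in Lemma 3, which bound the errors of $x_0,x_1,x_2$, satisfy

$$r_0<0.216,\qquad r_1<3.6\times10^{-3},\qquad r_2<10^{-10}.$$

## References

1. Argyros, I.K., George, S.: Local convergence for a multi-point family of super-Halley methods in a Banach space under weak conditions. Appl. Math. (Warsaw) **42**, 193–203 (2015)
2. Candela, V., Marquina, A.: Recurrence relations for rational cubic methods I: the Halley method. Computing **44**, 169–184 (1990)
3. Deuflhard, P., Heindl, G.: Affine invariant convergence theorems for Newton's method and extensions to related methods. SIAM J. Numer. Anal. **16**, 1–10 (1979)
4. Ezquerro, J.A., Hernández, M.A.: New iterations of R-order four with reduced computational cost. BIT Numer. Math. **49**, 325–342 (2009)
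5. Gutiérrez, J.M., Hernández, M.A.: Recurrence relations for the super-Halley method. Comput. Math. Appl. **36**(7), 1–8 (1998)
6. Potra, F.A., Pták, V.: Nondiscrete Induction and Iterative Processes. Pitman, Boston (1984)
7. Proinov, P.D.: New general convergence theory for iterative processes and its applications to Newton–Kantorovich type theorems. J. Complexity **26**, 3–42 (2010)
8. Wang, X., Kou, J., Gu, C.: Semilocal convergence of a class of modified super-Halley methods in Banach spaces. J. Optim. Theory Appl. **153**, 779–793 (2012)
9. Wang, X., Shi, D., Kou, J.: Convergence analysis for a family of improved super-Halley methods under general convergence condition. Numer. Algor. **65**, 339–354 (2014)
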